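# Tight competitive bounds for randomized on-line service provision with cancellations or random arrival order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the service provision problem of Dye, Stougie and Tomasgard, requests for $n$ subservices are served by capacitated nodes. A subservice takes up a fixed amount of capacity on every node where it is installed. We determine the competitive ratio of the on-line problem up to constant factors, for randomized algorithms, an oblivious adversary and requests that do not expire. The bounds do not depend on the number of nodes, the capacities or the profits.

If accepted requests may be cancelled free of charge, the ratio lies between $1-o(1)$ and $1.692+o(1)$ times $\ln n/\ln\ln n$. With equal installation requirements the leading constant is exactly 1, so an unrestricted adversary is then asymptotically no worse than uniformly random requests. If cancelling a request costs $f$ times its profit, where $0\le f\le 2^{\sqrt n}$, the ratio is
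$$\Theta\left(\frac{\ln n\,\ln(2+f)}{\ln(2+\min\{1/f,\ln n\})}\right).$$
If cancellation is forbidden but a known number of requests arrive in random order, the ratio is $\Theta(\ln n/\ln\ln n)$.

**Keywords:** service provision, telecommunication, on-line algorithms, competitive analysis, cancellation, random order, knapsack problem.

## 1 Introduction

The subject of this paper is the provision of services in a distributed network when demand becomes known one request at a time. A request can be served at a computing node only if the corresponding software, called a subservice, is installed there. Installations and requests draw on the same node capacity. An installation therefore pays off only if enough requests follow it, and the requests that reveal a subservice to be popular may already have been turned away.

Dye, Stougie and Tomasgard [8] analysed the problem with known demand and left its on-line version open. They remarked that on unrestricted input any algorithm can perform arbitrarily badly, and they asked for a reasonable model of the adversary.

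We show that the request sequence need not be restricted, provided that the algorithm may randomize and may cancel requests it has accepted. Both abilities matter. Deterministic algorithms have an unbounded ratio even for two subservices, and algorithms that never cancel have ratio $\Omega(n)$. We assume throughout that requests do not expire and that the adversary does not see the algorithm's random choices. There are three results.

1. Let a cancellation cost $f$ times the profit of the request, and put $M=\min\{1/f,\ln n\}$. As $M\to\infty$, the best competitive ratio lies between $1-o(1)$ and $1.692+o(1)$ times $\ln n/\ln M$. For equal installation requirements it is $(1+o(1))\ln n/\ln M$ (Theorem 1).
2. For all $0\le f\le2^{\sqrt n}$ the best ratio is $\Theta(\ln n\,\ln(2+f)/\ln(2+M))$ (Theorem 2).
3. Without cancellations, and with a known number of requests arriving in random order, the best ratio is $\Theta(\ln n/\ln\ln n)$ (Theorem 3).

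For $f=0$ the lower bound holds on a single node with independent, uniformly distributed requests. No adversary model that admits this input can therefore improve on our unrestricted guarantee by more than a factor $1.692+o(1)$.

Section 2 gives the model and reduces it to a fluid problem on one node. Section 3 shows how a node can reach a given profit target, and Section 4 removes the need to know the target. Matching lower bounds follow in Section 5. Random order is treated in Section 6, and Section 7 lists open questions.

The closest earlier work is that of Awerbuch, Azar, Fiat and Leighton [2]. In their basic problem one commits to one of $n$ options and collects only its later rewards. If the best total is known, exponential weights secure an $\Omega(1/\log n)$ fraction of it, and this is optimal. This corresponds to one node with room for one subservice. Our sampling rule builds on theirs. What we add is a way of cutting an arbitrary input into many opportunities to try again. Together with cancellation, this gains the factor $\ln\ln n$ and handles arbitrary nodes without knowledge of the optimum.

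The lower bound $\ln n/\ln\ln n$ is essentially the example of Babaioff, Immorlica and Kleinberg [4] for secretary problems with downward-closed constraints. For that general class Rubinstein [15] obtained ratios polylogarithmic in the number of elements.

Without shared installations, constant ratios are known for assignment with free disposal [10], for knapsack problems with removal [6], and for generalized assignment in random order [12]. Proportional cancellation fees are studied in [1, 3]. A two-stage stochastic version of service provision is treated in [9]. We know of no earlier competitive analysis of the problem in [8].

## 2 The model

We first state the off-line and on-line problems, and then give two reductions used by the algorithms.

### 2.1 Mathematical formulation

There are $m$ nodes with capacities $s_i$, and $n\ge2$ subservices with installation requirements $r_j\ge0$ and unit profits $q_j\ge1$. These data are integers and are known in advance. A *request* asks for one unit of one subservice $j$, and its *value* is $q_j$. If there are $d_j$ requests for $j$, the off-line problem is
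$$
\begin{aligned}
\max\ &\sum_{i,j}q_jx_{ij}\\
\text{s.t. }&\sum_{j:\,x_{ij}>0}(r_j+x_{ij})\le s_i, && i=1,\dots,m,\\
&\sum_i x_{ij}\le d_j, && j=1,\dots,n,\\
&x_{ij}\in\mathbb Z_+.
\end{aligned}\tag{1}
$$
We write $Z(d)$, $Z(\sigma)$ or simply $Z$ for the optimum on a demand vector $d$ or a request sequence $\sigma$. Deleting requests from a solution preserves feasibility, so $Z$ is monotone and subadditive. For $m=1$, a solution of value at least $Z/2$ can be found in polynomial time [8, Proposition 3].

In the on-line problem the requests arrive one by one, and their number is unknown. At each arrival the algorithm may cancel requests that it holds. It then places the new request on a node or rejects it. The capacity constraints of (1) must hold at all times. Requests cannot be moved, and rejected or cancelled requests are lost.

Let $A$ be the total value ever accepted and $K$ the value kept at the end. With cancellation fee $f\ge0$, the *net profit* is $K-f(A-K)$. An algorithm is *$c$-competitive* if its expected net profit is at least $Z(\sigma)/c$ for every instance and every fixed sequence $\sigma$. Let $\rho(n,f)$ be the infimum of the ratios attainable on instances with $n$ subservices. Let $\rho_=(n,f)$ be the same quantity for instances with $r_1=\dots=r_n$. We read $1/0$ as $\infty$.

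### 2.2 From one node to many

Give every node its own single node algorithm, with independent random choices. Offer each request to nodes $1,2,\dots$ in turn until one accepts it. We call this the *cascade*. It is an on-line form of filling knapsacks one after another, as in [5].

Let $\sigma_i$ be the sequence offered to node $i$. Let $A_i$ be the value that node $i$ accepts, and $Z_i(\sigma_i)$ the optimum for node $i$ alone on $\sigma_i$.

**Lemma 1** *The sequence $\sigma_i$ is independent of the random choices of node $i$, and*
$$Z(\sigma)\le\sum_i Z_i(\sigma_i)+\sum_iA_i.$$

**Proof:** The sequence $\sigma_i$ is determined by $\sigma$ and the choices of nodes $1,\dots,i-1$. Take an optimal solution and delete all requests that the cascade ever accepts. This removes value at most $\sum_iA_i$. The requests that remain on node $i$ fit there and belong to $\sigma_i$. □

Single node guarantees may thus be applied conditionally on $\sigma_i$. The single node algorithm must both keep enough and not accept too much.

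### 2.3 A fluid relaxation

Consider one node of capacity $s$. Spread request number $t$ evenly over the time interval $[t-1,t]$, as one unit of fluid. A *fluid algorithm* may take fluid as it is offered and may discard fluid at any time. The amounts $y_j$ that it holds must satisfy
$$\sum_{j:\,y_j>0}(r_j+\lceil y_j\rceil)\le s.\tag{2}$$
Since $\lceil y_j\rceil\le d_j$, the value $\sum_jq_jy_j$ never exceeds $Z$.

**Lemma 2** *Every fluid algorithm yields an on-line algorithm with the same $\mathbb EK$ and no larger $\mathbb EA$.*

**Proof:** Draw $\theta$ uniformly from $[0,1)$. When request $t$ arrives, simulate the fluid algorithm up to time $t$ and hold $\lfloor y_j+\theta\rfloor$ requests of each subservice $j$. This number is at most $\lceil y_j\rceil$, so the node is not overloaded. It can increase only for the requested subservice, and by at most one. Its mean over $\theta$ is $y_j$. The probability of an increase is the positive part of the change in $y_j$, which is at most the amount of fluid taken during $[t-1,t]$. □

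## 3 A single node with a given target

In this section we fix $\varepsilon$ such that $1/\varepsilon$ is an integer of at least 10, an integer $B\ge5$, and a *target* $X>0$. We cut the input into epochs. If there are many epochs, repeated sampling collects a value close to $X$. If there are few, the optimum is at most about $1.692\,X\log_Bn$.

### 3.1 Slots

**Definition 1** An integer $k\in\{1,\dots,n^2\}$ is *admissible* for subservice $j$ if
$$kr_j+\max\{k,\,2X/q_j\}\le s.$$
The *width* of $j$ is $w_j=1/k$, where $k$ is the largest admissible integer. A *slot* for $j$ has width $w_j$ and holds fluid of $j$ up to value $Xw_j$. It is *full* when it holds exactly that value.

Subservices without an admissible integer are ignored for this target. Since $\lceil y\rceil\le\max\{1,2y\}$, a slot together with its installation needs capacity at most $sw_j$. Hence any collection of slots of total width at most 1 satisfies (2). A subservice may have several slots.

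We divide the subservices into $1+1/\varepsilon$ *classes*. There is one class for each of the widths $1,\frac12,\dots,\varepsilon$, and one for all widths below $\varepsilon$.

### 3.2 Clocks

**Definition 2** The *clock* of a target and a class maintains a *height* $z_j\le0$ for every subservice $j$ of the class. Initially $z_j=-\log_Bn-2$.

- While fluid of $j$ is offered, $z_j$ rises continuously, by one for each amount of value $Xw_j$.
- When $z_j$ reaches 0, it is *reset* to $-2$.
- An *epoch* is complete when the continuous increases of $\Phi=\sum_jw_jB^{z_j}$ since its start add up to 1. After any reset due at that moment, all heights are lowered by 2 and the next epoch starts.

A clock depends only on the fluid offered, not on what is accepted.

The resets and the ends of epochs cut the trajectory of each height into *segments*. For a segment $e$, let $w_e$ be the width of its subservice, and let $a_e$ and $b_e$ be its first and last heights. Then $a_e\le-2$. The segments of an epoch satisfy
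$$\sum_ew_e(B^{b_e}-B^{a_e})\le1,\tag{3}$$
with equality if the epoch is complete.

**Lemma 3** *In every epoch, the segments that end in a reset have total width at most $25/24$. In every complete epoch,*
$$\sum_ew_e\,(B^{b_e-1}-B^{a_e})^+\ge\frac1{2B}.$$

**Proof:** A segment that ends in a reset contributes at least $w_e(1-B^{-2})$ to (3). These segments therefore have total width at most $B^2/(B^2-1)\le25/24$.

At the start of every epoch $\Phi\le1/(B^2-1)$. This holds initially, because then $\Phi\le B^{-2}$. It is preserved because an epoch adds at most 1 to $\Phi$, after which $\Phi$ is divided by $B^2$.

Each segment begins either at the start of the epoch or at height $-2$ after a reset. Thus
$$\sum_ew_eB^{a_e}\le\frac1{B^2-1}+B^{-2}\frac{B^2}{B^2-1}\le\frac1{2B}.$$
In a complete epoch, (3) gives $\sum_ew_eB^{b_e-1}\ge1/B$. Subtracting proves the lemma. □

We need the harmonic bound from bin packing [13]: if positive numbers $u_j$ have sum at most $s$, then
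$$\sum_j\frac1{\lfloor s/u_j\rfloor}\le h=1+\frac12+\frac16+\frac1{42}+\dots<1.692.$$
The same constant appears in [11] for the on-line unbounded knapsack problem with removal. From now on put $\gamma=1$ if all $r_j$ are equal, and $\gamma=h$ otherwise.

**Lemma 4** *Let $N\ge1$ be an integer. If every clock of target $X$ completes fewer than $N$ epochs, then*
$$Z\le X(\gamma\log_Bn+3N/\varepsilon).$$

**Proof:** Let $o_j$ be the number of resets of subservice $j$. Its height is lowered at most $N-1$ times, so its total rise is at most $\log_Bn+2N+2o_j$. Hence
$$q_jd_j\le Xw_j(\log_Bn+2N)+2Xw_jo_j.\tag{4}$$
Lemma 3, summed over all epochs and classes, gives
$$2\sum_jw_jo_j\le2.1\,N(1+1/\varepsilon).\tag{5}$$

Let $x$ be an optimal solution and $J=\{j:x_j\ge1\}$. We may assume that $J$ is nonempty. For $j\in J$ put $k_j=\min\{\lfloor s/(r_j+x_j)\rfloor,n^2\}$, so that $\sum_{j\in J}1/k_j\le h+1/n$.

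If $k_j$ is admissible for $j$, then $w_j\le1/k_j$ and (4) applies. If it is not, then $2X/q_j>k_jx_j$, and so $q_jx_j<2X/k_j\le 2NX/k_j$. Summing over $J$ and using (5),
$$Z/X\le(h+1/n)(\log_Bn+2N)+2.1\,N(1+1/\varepsilon)\le h\log_Bn+3N/\varepsilon.$$

Now let all $r_j$ equal $r$. Put $k=|J|$ and $c=s-kr$, so that $c\ge\sum_jx_j\ge k$. If $k$ is not admissible for $j$, then $q_j<2X/c$. All such subservices together contribute at most $2X$. The others have $w_j\le1/k$. By (4) and (5),
$$Z/X\le\log_Bn+2N+2+2.1\,N(1+1/\varepsilon)\le\log_Bn+3N/\varepsilon.\qquad□$$

### 3.3 Filling the node

To *sample* an epoch, proceed as follows. Each segment independently receives a *mark* with probability $\varepsilon/2$. A mark is a random height $\zeta\le0$ with $\Pr(\zeta\le z)=B^z$. If the height reaches the mark during the segment, a slot is opened for the subservice, provided that the total width stays at most 1. The slot takes all fluid of that subservice until it is full or the segment ends.

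**Lemma 5** *Sampling an epoch accepts expected value at most $\varepsilon X/2$. Suppose that the epoch is complete, and that at its start the node holds only full slots of this clock, of total width at most $1-2\varepsilon$. Then the new full slots have expected total width at least $\varepsilon/(8B)$.*

**Proof:** Call a segment $e$ *hit* if it has a mark in $[a_e,b_e]$. By (3), the hit segments have expected total width at most $\varepsilon/2$. This proves the first claim.

Fix a segment $e$. By Markov's inequality, with probability at least $1/2$ the other hit segments have total width less than $\varepsilon$. This event is independent of the mark of $e$, and it guarantees room for $e$:

- In the class of widths below $\varepsilon$, the total width stays below $(1-2\varepsilon)+\varepsilon+\varepsilon$.
- In a class of width $1/k\ge\varepsilon$, no other segment is hit and at most $k-1$ slots are present.

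If there is room and the mark lies in $[a_e,b_e-1]$, the slot becomes full. By Lemma 3, the expected width of the new full slots is at least
$$\frac12\cdot\frac\varepsilon2\sum_ew_e(B^{b_e-1}-B^{a_e})^+\ge\frac{\varepsilon}{8B}.\qquad□$$

A *window* consists of $H=8B/\varepsilon^2$ consecutive epochs of a clock. To *run* a window, empty the node and sample each of its epochs. At the end of each epoch, discard the slots that are not full.

**Lemma 6** *Running a window, or an initial part of it, accepts expected value at most $4BX/\varepsilon$. After a complete window the node holds expected value at least $(1-3\varepsilon)X$. In particular, if a clock completes $H$ epochs, then $X\le2Z$.*

**Proof:** By Lemma 5 the expected value accepted is at most $H\varepsilon X/2=4BX/\varepsilon$.

The total width of the full slots never decreases and never exceeds 1. Let $p$ be the probability that it is at most $1-2\varepsilon$ after the window. Then the hypothesis of Lemma 5 holds at the start of each epoch with probability at least $p$. Hence $Hp\varepsilon/(8B)\le1$, that is, $p\le\varepsilon$. The expected value held is at least $(1-\varepsilon)(1-2\varepsilon)X\ge(1-3\varepsilon)X$. The last claim follows because the value held is at most $Z$. □

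## 4 Algorithms for an unrestricted adversary

The right target is not known, and the input may stop just after the node has been emptied for a higher one. We give two ways of dealing with this. The first loses only a factor $1+O(\varepsilon)$ and suits small fees. The second works for every fee.

### 4.1 Small fees

Put
$$\Gamma=(1+1/\varepsilon)^2,\qquad\delta=\varepsilon/\Gamma,\qquad W=1+\Big\lceil\frac1\delta\ln\frac{3\ln n}{\delta}\Big\rceil,\qquad N=(W+1)H.$$
Suppose that $5\le B\le(\ln n)^{1-\varepsilon}$. For fixed $\varepsilon$ we have $N=O(B\ln\ln n)$, whereas $\log_Bn\ge\ln n/\ln\ln n$. So there is an $n_0(\varepsilon)$ such that
$$3N/\varepsilon\le\varepsilon\log_Bn\qquad\text{for all }n\ge n_0(\varepsilon).\tag{6}$$
Let $\Lambda=(\gamma+\varepsilon)\log_Bn$.

The algorithm has one clock for each class and each target $(1+\varepsilon)^a/(2\Lambda)$, $a=0,1,2,\dots$. The clocks are ranked by target, with ties broken arbitrarily. The first $N$ epochs of a clock form windows $0,1,\dots,W$. Each clock $g$ independently draws an index $I_g\in\{1,\dots,W\}$ with
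$$\Pr(I_g\le i)=(1-\delta)^{W-i},\qquad i=1,\dots,W.$$
The clock is *called* when its window $I_g$ begins. If it is the highest ranked clock called so far, it takes over the node and runs that window. Afterwards the node keeps its contents until a higher clock is called.

**Proposition 1** *Let $n\ge n_0(\varepsilon)$ and $5\le B\le(\ln n)^{1-\varepsilon}$. On any number of nodes, the cascade of this algorithm satisfies*
$$Z\le(1+16\varepsilon)\,\gamma\log_Bn\cdot\mathbb EK\qquad\text{and}\qquad\mathbb EA\le\frac{10B}{\varepsilon^3}\,\mathbb EK.$$

**Proof:** Consider first one node. By Lemma 2 it suffices to analyse the fluid algorithm. If $Z=0$, then by Lemma 6 no clock is called. So let $Z\ge1$. Write $X_g$ for the target of clock $g$, and $Y$ for the largest target of a called clock.

There is a target $X$ with $\Lambda X<Z\le(1+\varepsilon)\Lambda X$. By Lemma 4 and (6), one of its clocks completes $N$ epochs and is therefore called. Thus, for every outcome of the random choices,
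$$Z\le(1+\varepsilon)\Lambda Y\le\tfrac32Y\ln n.\tag{7}$$
Also, for any $y>0$, the targets of all clocks with $X_g\le y$ add up to at most $\Gamma y$.

Call a clock *unfinished* if it is called but its chosen window is not completed. Let $i_g$ be the number of windows that $g$ completes on the whole input. This number is not random. The clock is called if and only if $I_g\le i_g$, and unfinished if and only if $I_g=i_g$. The distribution of $I_g$ gives
$$\Pr(g\text{ unfinished})\le\delta\Pr(g\text{ called})\qquad\text{if }i_g\ne1.$$
If $i_g=1$, this probability is $(1-\delta)^{W-1}\le\delta/(3\ln n)$, and $X_g\le2Z$ by Lemma 6. Using (7), we obtain
$$\mathbb E\sum_{g\text{ unfinished}}X_g\le\delta\Gamma\,\mathbb EY+\frac{2\delta\Gamma Z}{3\ln n}\le2\varepsilon\,\mathbb EY.$$

Now condition on all indices $I_g$. They are independent of the marks. The highest called clock is never interrupted. Unless it is unfinished, it leaves expected value at least $(1-3\varepsilon)Y$, by Lemma 6. Therefore
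$$\mathbb EK\ge(1-3\varepsilon)(1-2\varepsilon)\,\mathbb EY\ge(1-5\varepsilon)\,\mathbb EY.$$
Together with (7) and $\varepsilon\le1/10$, this gives $Z\le(1+15\varepsilon)\gamma\log_Bn\cdot\mathbb EK$. Lemma 6 also gives
$$\mathbb EA\le\frac{4B}{\varepsilon}\Gamma\,\mathbb EY\le\frac{10B}{\varepsilon^3}\,\mathbb EK.$$

For several nodes, insert these two bounds in Lemma 1. The claim follows because $10B/\varepsilon^3\le3N/\varepsilon\le\varepsilon\log_Bn$. □

By Lemma 6, only clocks whose target is at most twice the value offered so far need to be simulated. Each has $O(Nn^2)$ segments in its first $N$ epochs. For fixed $\varepsilon$, the algorithm thus uses polynomially many real number operations per request, counting exponentials and logarithms as operations.

### 4.2 Arbitrary fees

When cancellation is expensive, we sample only one epoch per target and change targets rarely. We use randomly shifted geometric thresholds, as in [1].

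**Proposition 2** *For all $n\ge2$ and $f\ge0$, we have $\rho(n,f)=O(\ln n\,\ln(2+f))$.*

**Proof:** Consider one node. Take $\varepsilon=1/10$, $B=5$ and $\Lambda=h\log_5n+30$. Let $P\ge3$ be the least integer with $2^P\ge10^6fP$. Then $P=O(\ln(2+f))$.

Choose a residue modulo $P$ uniformly at random. The *thresholds* are the numbers $2^\ell$ with $\ell\in\mathbb Z$ in that residue class.

When request $t$ arrives, compute a deterministic estimate $V_t$ lying between one half of the optimum for the first $t$ requests and that optimum. Taking running maxima makes $V_t$ nondecreasing. Put $V_0=0$. Once $V_t>0$, let $\tau$ be the largest threshold not exceeding $V_t$.

Whenever $\tau$ takes a new value, empty the node. Choose one of the 11 classes uniformly at random, and start a fresh clock with target $X=\tau/\Lambda$ on the requests from $t$ onwards. Sample its first epoch and keep all slots, full or not.

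Let $V$ be the final estimate, and assume $V>0$, since otherwise $Z=0$ and nothing is accepted. With probability $1/P$ the final threshold satisfies $V/8<\tau\le V/4$. In that case the requests before the last restart have optimum below $2\tau$. By subadditivity, the remaining requests have optimum above $2\tau>\Lambda X$.

Lemma 4 with $N=1$ then shows that the clock of some class completes an epoch. That class is chosen with probability $1/11$, and by Lemma 5 it yields expected value at least $X/400$. Hence
$$\mathbb EK\ge\frac{V}{35200\,P\Lambda}.$$

Under threshold $\tau$ the node accepts value at most $\tau/\Lambda$. The thresholds before the final one add up to at most $2^{1-P}V$. The fees are therefore at most $2V/(10^6P\Lambda)$, and the expected net profit is $\Omega(Z/(P\Lambda))$. Moreover $A\le2V/\Lambda\le Z$. Lemmas 2 and 1 now give the result for any number of nodes. □

## 5 Worst case examples

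All examples have one node, with $r_j=r$ for all $j$ and $s=2r$. Here $r$ is at least the number of requests. The node can then hold all requests of one subservice, but never requests of two.

A deterministic algorithm fails already for $n=2$ and $q_1=q_2=1$. Issue $r$ requests, each for a subservice that the algorithm does not currently hold. It never holds more than one request, while $Z\ge r/2$.

For randomized algorithms we use random inputs. Part (a) below adapts the example of [4]. Parts (b) and (c) use random elimination, in the spirit of the lower bound in [2].

**Proposition 3**

(a) *For every $f\ge0$, $\rho_=(n,f)\ge(1-o(1))\ln n/\ln\ln n$ as $n\to\infty$. This holds even for a known number of independent, uniformly distributed requests.*

(b) *For $0<f\le1$, $\rho_=(n,f)\ge(\log_2n-2)/(\log_2(1/f)+3)$.*

(c) *If $P$ is an integer with $1\le P\le n/2$ and $f\ge2^{P+1}$, then $\rho_=(n,f)\ge\frac P8\lfloor\log_2(n/P)\rfloor$.*

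**Proof:** (a) Let all $q_j=1$ and draw $T=\lceil n/\ln\ln n\rceil$ requests independently and uniformly. The optimum is the maximum load when $T$ balls are thrown into $n$ bins. With probability $1-o(1)$ this is $(1+o(1))\ln n/\ln\ln n$ [14].

A request matches the subservice currently held with probability at most $1/n$. All but one of the requests kept at the end were such matches. Thus $\mathbb EK\le1+T/n=1+o(1)$.

(b) Let all $q_j=1$ and $R=\lfloor\log_2n\rfloor$. The input has $R$ rounds. In each round, every surviving subservice is requested once, in order of index. After each round, every survivor is eliminated independently with probability $1/2$. For integers $0\le t<R$,
$$\Pr(Z<R-t)=(1-2^{-(R-t-1)})^n\le\exp(-2^{t+1}).$$
Hence $\mathbb EZ\ge R-1$, and also $\mathbb EZ\ge R/2$.

Say that a request *opens a spell* if it is placed on the empty node. Let $S$ be the number of spells. For each spell, let $G$ be the number of later requests for the subservice of its opening request. Given everything up to that request, $\Pr(G\ge g)\le2^{-g}$. So for every integer $g\ge0$,
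$$\mathbb E\sum_{\text{spells}}(G-g)^+\le2^{-g}\,\mathbb ES.\tag{8}$$

At least $S-1$ requests are cancelled, and the last spell keeps at most $1+G$ requests. The net profit is therefore at most
$$1+g+\sum_{\text{spells}}(G-g)^+-f(S-1).$$
For $g=\lceil\log_2(1/f)\rceil$, inequality (8) bounds its expectation by $1+g+f\le\log_2(1/f)+3$.

(c) The input has stages $t=1,\dots,P$. Stage $t$ runs the process of (b) on $\lfloor n/P\rfloor$ new subservices of profit $2^t$, so now $R=\lfloor\log_2(n/P)\rfloor$. Let $\pi_t$ be the net profit after stage $t$. The input could stop there, so a $c$-competitive algorithm satisfies
$$\mathbb E\sum_t2^{-t}\pi_t\ge\frac{PR}{2c}.$$

Holding a request adds at most 2 to the sum $\sum_t2^{-t}\pi_t$. If the request is cancelled, its fee lowers the term $t=P$ by at least $2f2^{-P}\ge4$. Thus each cancelled request contributes at most $-2$, and each request kept at the end contributes at most 2. It follows that
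$$\sum_t2^{-t}\pi_t\le2\Big(1+\sum_{\text{spells}}G\Big)-2(S-1).$$
By (8) with $g=0$, the expectation is at most 4. Hence $c\ge PR/8$. □

An algorithm that never cancels earns the same for every $f$. Part (c) with $P=\lfloor n/2\rfloor$ shows that its ratio is $\Omega(n)$.

We can now combine the upper and lower bounds.

**Theorem 1** *Let $M=\min\{1/f,\ln n\}$. As $M\to\infty$,*
$$\rho_=(n,f)=(1+o(1))\frac{\ln n}{\ln M}\qquad\text{and}\qquad(1-o(1))\frac{\ln n}{\ln M}\le\rho(n,f)\le(h+o(1))\frac{\ln n}{\ln M}.$$

**Proof:** The lower bounds follow from Proposition 3(a) if $M=\ln n$, and from Proposition 3(b) if $M=1/f$.

For the upper bounds, fix $\varepsilon$ and take $B=\lfloor M^{1-\varepsilon}\rfloor$. For large $M$ the hypotheses of Proposition 1 hold. Moreover $\ln B\ge(1-2\varepsilon)\ln M$ and $10fB/\varepsilon^3\le\varepsilon$. The expected net profit is then at least $(1-\varepsilon)\mathbb EK$, so the ratio is at most $(1+O(\varepsilon))\gamma\ln n/\ln M$. Finally, $\varepsilon$ can be taken arbitrarily small. □

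**Theorem 2** *Uniformly for $n\ge2$ and $0\le f\le2^{\sqrt n}$,*
$$\rho(n,f)=\Theta\left(\frac{\ln n\,\ln(2+f)}{\ln(2+\min\{1/f,\ln n\})}\right).$$

**Proof:** Theorem 1 covers $M\ge M_0$, for a sufficiently large constant $M_0$. For $M<M_0$ the denominator is $\Theta(1)$, and Proposition 2 gives the upper bound.

For the lower bound, suppose first that $\ln n<M_0$. Then $n$ and $f$ are bounded, and $\rho\ge1$ suffices. Otherwise $f>1/M_0$. If $f\le4$, apply Proposition 3(b) with fee $\min\{f,1\}$, noting that $\rho$ is nondecreasing in $f$. If $f>4$, apply Proposition 3(c) with $P=\lfloor\log_2f\rfloor-1\le\sqrt n$. □

## 6 Random order without cancellations

Now the adversary chooses $T$ requests, the algorithm is told $T$, and the requests arrive in uniformly random order. No request may be cancelled.

It is natural to observe half of the requests and plan for the rest. Such a plan, however, favours subservices whose requests happened to come early. We limit this bias by adding noise to the observed counts, an idea familiar from adaptive data analysis [7].

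Two tools are needed. The first is an off-line solution of (1) with value at least $Z/3$. It is obtained by filling the nodes one after another with single node 2-approximations, by the argument of Lemma 1.

The second is a result of Kesselheim, Radke, Tönnis and Vöcking [12]. Suppose that a known number of items, each with a size and a profit, arrive in random order. Each must be rejected or irrevocably packed into one of several bins of given capacities. Then there is a randomized $c_0$-competitive algorithm, for an absolute constant $c_0$.

**Theorem 3** *For a known number of requests in random order, without cancellations, the best competitive ratio is $\Theta(\ln n/\ln\ln n)$ as $n\to\infty$. The upper bound holds for any number of nodes.*

**Proof:** The input of Proposition 3(a), conditioned on its multiset of requests, is in uniformly random order. This gives the lower bound.

For the upper bound put $B=2+\sqrt{\ln n}$ and $L=\lceil\log_B(2n)\rceil$. We run one of two algorithms, each with probability $1/2$. Let $K_1$ and $K_2$ be their profits.

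The first algorithm applies [12], treating each request for $j$ as an item of size $r_j+1$ and profit $q_j$. Its packing is feasible for (1). Take an optimal solution for the demands $\min\{d_j,L\}$, and keep one request for each installation. This is a packing of such items, with at least $1/L$ of the value. Hence
$$Z(\min\{d,L\})\le c_0L\,\mathbb EK_1.\tag{9}$$

The second algorithm rejects an initial part of the sequence whose length is distributed as $\mathrm{Bin}(T,1/2)$. Each request belongs to this sample independently with probability $1/2$. Let $a_j$ be the number of sampled requests for $j$. Draw independent integers $g_j\ge0$ with $\Pr(g_j=g)=(1-1/B)B^{-g}$, and put
$$u_j=a_j+g_j,\qquad\hat d_j=(u_j-L)^+.$$
Compute a solution $\hat x$ for the demands $\hat d$ with value at least $Z(\hat d)/3$. Reserve $\hat x_{ij}$ places for subservice $j$ on node $i$. Accept each later request if a place reserved for its subservice is still free.

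Condition on the vector $u$, which determines $\hat x$. The pairs $(a_j,g_j)$ are independent, so the conditional probability that $a_j=a$ is proportional to $\binom{d_j}{a}B^a$ for $a\le u_j$, and is zero otherwise. Thus the number $d_j-a_j$ of later requests has the distribution $\mathrm{Bin}(d_j,1/(B+1))$ conditioned on being at least $d_j-u_j$. This stochastically dominates the unconditioned binomial distribution.

Suppose that $\hat d\le d$, an event determined by $u$. Then $\hat x_j=\sum_i\hat x_{ij}$ is at most $d_j$. Counting only the first $\hat x_j$ trials of the binomial variable gives
$$\mathbb E\big[\min\{\hat x_j,\,d_j-a_j\}\mid u\big]\ge\frac{\hat x_j}{B+1}.$$

With probability at least $1/2$, independently of $a$, all $g_j$ are at most $L$. In that case $(a-L)^+\le\hat d\le d$. Therefore
$$\mathbb EZ\big((a-L)^+\big)\le6(B+1)\,\mathbb EK_2.\tag{10}$$

Restricting an optimal solution to the sample shows that $\mathbb EZ(a)\ge Z(d)/2$. By subadditivity and monotonicity, $Z(a)\le Z(\min\{d,L\})+Z((a-L)^+)$. With (9) and (10) we obtain
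$$Z(d)\le2c_0L\,\mathbb EK_1+12(B+1)\,\mathbb EK_2.$$
Both $L$ and $B$ are $O(\ln n/\ln\ln n)$, which completes the proof. □

## 7 Concluding remarks

For randomized on-line service provision, free cancellation and random order each lead to the ratio $\Theta(\ln n/\ln\ln n)$. This loss is already caused by a single node that has room for one subservice. Additional nodes and widely varying data cost only a constant factor more. Against an unrestricted adversary, any fixed positive fee raises the ratio to $\Theta(\ln n)$.

For unequal installation requirements we have located the leading constant in Theorem 1 only between 1 and $h<1.692$. Our algorithm devotes a node to one class of slots at a time, and mixing classes may improve the constant. The results are asymptotic, and we have not tried to optimize the lower order terms.

Requests in our model stay until the end of the planning period. Requests with finite durations are not covered, nor are services that earn a profit only when several subservices are provided together. Both would bring the model closer to the networks described in [8].
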